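\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\titer}{t_{\mathrm{iter}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Mhat}{\widehat{M}}

\title{Rejection-free MCMC Sampling for\\ Nonsymmetric Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonsymmetric determinantal point process (NDPP) weights each subset of $n$
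items by a principal minor of a kernel that need not be symmetric. For kernels
of rank $d$, Han, Gartrell, Dohmatob and Karbasi proved that, after
$\bigo(nd^2)$ preprocessing, a step of the pair-exchange Markov chain takes
expected time $\bigo(d^2\log n+d^3)$ multiplied by a squared condition number.
Their proof builds a symmetric proposal, shows that it dominates the target,
samples it spectrally, and bounds the number of rejections. We give a proof that
needs none of these four steps. A $2$-by-$2$ principal minor is a quadratic form
in the feature vector of either item, and it remains one when the other item is
summed out. Two descents of a binary tree therefore perform the step exactly.
This yields their bound for the same chain, in the worst case and without the
condition number. We also give a short, self-contained analysis of the original
rejection sampler.
\end{abstract}

\begin{table}[t]
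\centering
\caption{Three implementations of one Markov chain, for a kernel $L=XWX^\top$
with $X\in\R^{n\times d}$ and subsets of size $k$. The condition number $\kappa$
is defined in \eqref{eq:kappa}. The second row bounds expected time, and the
other two bound worst-case time.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{lll}
\toprule
Up Operator & Preprocessing & Time per Step\\
\midrule
Exhaustive \citep{alimohammadi} & $-$ & $\bigo(n^2k^3)$\\
Rejection \citep{hanmcmc} & $\bigo(nd^2)$ &
  $\bigo\big((1+\smax(X)^2\kappa)^2(d^2\log n+d^3)\big)$\\
Two tree queries (\textbf{this work}) & $\bigo(nd^2)$ & $\bigo(d^2\log n+d^3)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

A determinantal point process (DPP) is a random subset of $n$ items whose
probabilities are proportional to the principal minors of a kernel matrix. With
a symmetric kernel the items repel one another, which makes DPPs a standard
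model of diversity \citep{kulesza}. Nonsymmetric DPPs (NDPPs) can express
attraction as well \citep{gartrell}. An NDPP conditioned to contain exactly $k$
items is called a $k$-NDPP.

A $k$-NDPP can be sampled approximately by a Markov chain that repeatedly drops
two items and draws two replacements \citep{alimohammadi}. There are about
$n^2/2$ candidate pairs at each step. The main result of
\citet[Proposition~5]{hanmcmc} is that, for a low-rank kernel, the chain can be
run without listing them. Apart from a condition number, the expected cost of a
step is logarithmic in $n$. This paper gives a simpler proof of that result.

\subsection{Contributions}

We keep two things from \citet{hanmcmc}: the reduction of a step to a $2$-NDPP,
and a single binary tree built from the item features. Their proof connects the
two through a symmetric proposal DPP. This requires
\begin{enumerate}
\item a Youla decomposition, to construct the proposal;
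\item a determinant inequality, to show that it dominates the target (their
  Theorem~1, which relies on Theorem~1 of \citealp{hanrej});
\item a decomposition into elementary DPPs, to sample it (their Theorem~2);
\item a spectral estimate, to bound the number of rejections (their Theorem~4).
\end{enumerate}
We replace all four by one identity, equation \eqref{eq:key}, which shows that
the tree can sample the nonsymmetric pair directly. The only other tool in the
proof is Schur's determinant formula.

The resulting bound (Theorem~\ref{thm:main} and Table~\ref{tab:summary}) is also
stronger. It holds in the worst case and contains no condition number. The
factor removed grows at least quadratically in $n$ when the inner matrix $W$ is
fixed and nonsymmetric (Section~\ref{sec:runtime}). The extension to NDPPs of
unconstrained size improves in the same way (Proposition~\ref{prop:free}).

Our proof changes how a step is computed, but not its distribution. To cover the
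original implementation too, we reprove its domination and rejection bounds with
the same constants (Theorem~\ref{thm:reject}). The main proof does not use them.

\subsection{Related Work}

Tree-based DPP sampling is due to \citet{gillenwater}. \citet{hanrej} applied it
to NDPPs through a symmetric proposal, and \citet{hanmcmc} adapted that approach
to the Markov chain. \citet{gao} describe the tree as a general device for
sampling from quadratic forms. Lemma~\ref{lem:tree} is this known device.
Drawing a determinantal sample one item at a time from exact marginals is also
an established idea, used by \citet{deshpande} for volume sampling. The work
closest in method is that of \citet{bharadwaj}, which builds on \citet{malik}.
To sample rows of a Khatri--Rao product by leverage scores, they sum out undrawn
indices with Gram matrices and draw each index from a tree. Our contribution is
to observe that the nonsymmetric pair distribution has this kind of structure.
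We know of no earlier proof of the result of \citet{hanmcmc} other than their
own.

Other work reduces the number of steps \citep{entropic,anari}, or shrinks the
ground set to $n^{1/2}\,\mathrm{poly}(k)$ items given estimates of the marginals
\citep{sparsification,anari}. Our proofs do not use these results.

\section{Background}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, and let $\binom{S}{k}$ be the family of $k$-element
subsets of $S$. For $X\in\R^{n\times d}$, the column vector $x_a$ is the
transpose of row $a$, and $X_S$ consists of the rows in $S$. For an $n$-by-$n$
kernel $L$, we write $L_S$ for the principal submatrix on $S$, with
$\det L_\emptyset=1$. The extreme singular values are $\smax$ and $\smin$, and
$\preceq$ is the positive semidefinite order. Arithmetic operations, comparisons
and uniform random draws have unit cost.

\subsection{Nonsymmetric DPPs}

Throughout, the kernel is
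\[
L=XWX^\top,\qquad X\in\R^{n\times d},\quad W\in\R^{d\times d},\quad
W+W^\top\succeq0,\quad d\le n.
\]
Every $\det L_S$ is nonnegative, because the real eigenvalues of $L_S$ are
nonnegative and the others come in conjugate pairs. The NDPP gives
$S\subseteq[n]$ probability proportional to $\det L_S$. The $k$-NDPP does the
same on $\binom{[n]}{k}$. We take $2\le k\le d$ until Section~\ref{sec:free}.

\subsection{MCMC Sampling for $k$-NDPPs}

Algorithm~\ref{alg:chain} is the pair-exchange chain, and its line~4 is called
the \emph{up operator}. For the chain to be defined, the weights in that line
must not all vanish. This is automatic after the first step, and it is
understood whenever we speak of the up operator.

\begin{algorithm}[t]
\caption{Pair-exchange Chain \citep{alimohammadi}}\label{alg:chain}
\begin{algorithmic}[1]
\STATE Start from a uniformly random (or a given) set $S\in\binom{[n]}{k}$
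\FOR{$\titer\ge1$ steps}
\STATE Delete a uniformly random pair from $S$, leaving $A$
\STATE Draw a pair $Y\subseteq[n]\setminus A$ with probability
  $\propto\det L_{A\cup Y}$, and set $S\gets A\cup Y$
\ENDFOR
\STATE \textbf{Return} $S$
\end{algorithmic}
\end{algorithm}

\citet{hanmcmc} define
\begin{gather}
W^A=W-WX_A^\top L_A^{-1}X_AW, \label{eq:WA}\\
\kappa_A=\frac{\smax\big(W^A-(W^A)^\top\big)}
{\min_{Y\in\binom{[n]\setminus A}{2}}
 \smin\big(X_Y(W^A+(W^A)^\top)X_Y^\top\big)},
\qquad \kappa=\max_{|A|\le d-2}\kappa_A. \label{eq:kappa}
\end{gather}
These definitions presuppose that the matrices $L_A$ are invertible. We read
$\kappa_A$ as $\infty$ if its denominator is zero. The result to be reproved is
the following.

\begin{proposition*}[Proposition 5 of \citealp{hanmcmc}]
After $\bigo(nd^2)$ preprocessing, Algorithm~\ref{alg:chain} can be run in
expected time
$\bigo\big(\titer\,(1+\smax(X)^2\kappa)^2\,(d^2\log n+d^3)\big)$.
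\end{proposition*}

This statement holds for every $\titer$, so it does not depend on a mixing
theorem. For context, the chain has relaxation time $\mathrm{poly}(k)$
\citep[Theorem~11]{alimohammadi}.

\section{Rejection-free MCMC Sampling for $k$-NDPPs}

We start from the same reduction as \citet{hanmcmc}. For a pair $Y$ disjoint
from $A$, the Schur complement of $L_A$ in $L_{A\cup Y}$ is $X_YW^AX_Y^\top$.
Hence
\begin{equation}\label{eq:schur}
\det L_{A\cup Y}=\det L_A\cdot\det(X_YW^AX_Y^\top).
\end{equation}
The task is thus to sample a pair with weight $\det(X_YMX_Y^\top)$, where $X$ is
fixed and the $d$-by-$d$ matrix $M$ changes at every step. We first recall how
to sample a single item.

\subsection{Tree-based Sampling of One Item}

Halve $[n]$ repeatedly to obtain a binary tree of depth $\lceil\log_2n\rceil$
whose leaves are the items. At each node $B\subseteq[n]$, store
$C_B=\sum_{a\in B}x_ax_a^\top$. The root stores $C=X^\top X$. Given
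$Q\in\R^{d\times d}$, the procedure $\Draw(Q)$ starts at the root, moves from a
node $B$ to its child $B'$ with probability $\tr(QC_{B'})/\tr(QC_B)$, and
returns the leaf it reaches.

\begin{lemma}\label{lem:tree}
The tree can be built in time $\bigo(nd^2)$. If the numbers $x_a^\top Qx_a$,
$a\in[n]$, are nonnegative and not all zero, then $\Draw(Q)$ returns $a$ with
probability proportional to $x_a^\top Qx_a$, in time $\bigo(d^2\log n)$.
\end{lemma}

The proof is a telescoping product, given in Appendix~\ref{app:tree}. Note that
$Q$ need not be symmetric or positive semidefinite.

\subsection{Up Operator via Two Tree Queries}

For $M\in\R^{d\times d}$, define a linear map on $d$-by-$d$ matrices by
\[
\Phi_M(Z)=\tr(MZ)\,M-MZM .
\]
The principal minor of $XMX^\top$ on two items $a$ and $b$ is
\begin{equation}\label{eq:key}
\boxed{\;w(a,b):=(x_a^\top Mx_a)(x_b^\top Mx_b)-(x_a^\top Mx_b)(x_b^\top Mx_a)
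=x_a^\top\,\Phi_M(x_bx_b^\top)\,x_a\;}
\end{equation}
and this formula gives $w(a,a)=0$ and $w(a,b)=w(b,a)$. Linearity and symmetry
now give, respectively,
\begin{equation}\label{eq:two}
\sum_{b=1}^n w(a,b)=x_a^\top\,\Phi_M(C)\,x_a,
\qquad\quad
w(a,b)=x_b^\top\,\Phi_M(x_ax_a^\top)\,x_b .
\end{equation}
So the marginal weight of the first item and the conditional weight of the
second are both quadratic forms. Algorithm~\ref{alg:pair} samples them in turn.

\begin{algorithm}[t]
\caption{Pair Sampling via Two Tree Queries}\label{alg:pair}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $M\in\R^{d\times d}$ and the tree of $X$
\STATE $a\gets\Draw\big(\tr(MC)\,M-MCM\big)$
\STATE $b\gets\Draw\big((x_a^\top Mx_a)\,M-Mx_ax_a^\top M\big)$
\STATE \textbf{Return} $\{a,b\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pair}
Suppose that the numbers $\det(X_YMX_Y^\top)$, $Y\in\binom{[n]}{2}$, are
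nonnegative and not all zero. Then Algorithm~\ref{alg:pair} returns $Y$ with
probability proportional to $\det(X_YMX_Y^\top)$, in worst-case time
$\bigo(d^2\log n+d^3)$.
\end{theorem}

Appendix~\ref{app:pair} checks the probabilities and the cost.

\section{Runtime Analysis}\label{sec:runtime}

Taking $M=W^A$ in Algorithm~\ref{alg:pair} gives the main result.

\begin{theorem}\label{thm:main}
Let $W+W^\top\succeq0$, and suppose that $L_A$ is invertible for all
$A\in\binom{[n]}{k-2}$. After $\bigo(nd^2)$ preprocessing,
Algorithm~\ref{alg:chain} can be run exactly in worst-case time
\[
\bigo\big(\titer\,(d^2\log n+d^3)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The invertibility hypothesis is already
needed to define $\kappa$, and $(1+\smax(X)^2\kappa)^2\ge1$. Hence
Theorem~\ref{thm:main} implies Proposition~5 of \citet{hanmcmc} for every input
to which that proposition applies. Appendix~\ref{app:singular} shows that the
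hypothesis can in fact be dropped.

The factor we have removed depends on $n$. For $A=\emptyset$, the denominator in
\eqref{eq:kappa} is at most the smallest diagonal entry of $X(W+W^\top)X^\top$.
This is at most the average diagonal entry, and so at most
$2\smax(X)^2\tr(W)/n$. Thus, when $\tr(W)>0$,
\[
\smax(X)^2\kappa\;\ge\;n\cdot\frac{\smax(W-W^\top)}{2\tr(W)} .
\]
For a fixed nonsymmetric $W$, the earlier bound is therefore $\Omega(n^2)$,
whereas ours is logarithmic in $n$. This is a limitation of the bound. The
rejection counts that \citet{hanmcmc} observe in experiments are small.

\paragraph{The original up operator.}
We next treat the rejection-based implementation. Write $M=W^A=H+K$, with $H$
symmetric and $K$ skew-symmetric. The normal form of a real skew-symmetric
matrix \citep{youla} is $K=\sum_i\sigma_i(y_iz_i^\top-z_iy_i^\top)$, where
$\sigma_i\ge0$ and the vectors $y_i,z_i$ together are orthonormal.
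\citet{hanmcmc} set
\[
\Mhat=H+|K|,\qquad
|K|=\sum_i\sigma_i(y_iy_i^\top+z_iz_i^\top)=(K^\top K)^{1/2}.
\]
Their up operator proposes a pair $Y$ with weight $\det(X_Y\Mhat X_Y^\top)$,
accepts it with probability $\det(X_YMX_Y^\top)/\det(X_Y\Mhat X_Y^\top)$, and
otherwise tries again.

\begin{theorem}[cf.\ Theorems 1 and 4 of \citealp{hanmcmc}]\label{thm:reject}
Let $W+W^\top\succeq0$, let $L_A$ be invertible, and let $M=W^A$.
\begin{enumerate}
\item[(i)] For every $S\subseteq[n]$, we have
  $\det(X_SMX_S^\top)\le\det(X_S\Mhat X_S^\top)$.
\item[(ii)] The rejection-based up operator is exact, and its expected number of
  proposals is at most $(1+\smax(X)^2\kappa_A)^2$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.}
There is a factorization $M=FG^\top$ with $FF^\top=GG^\top=\Mhat$, so (i) is the
Cauchy--Schwarz inequality. On any pair, the proposal kernel is at most
$1+\smax(X)^2\kappa_A$ times the symmetric part of the target kernel. Taking
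determinants gives (ii). Appendix~\ref{app:reject} has the full proof.\qed

\medskip
Each proposal can be drawn in time $\bigo(d^2\log n+d^3)$, by
Theorem~\ref{thm:pair} applied to $\Mhat$. Multiplying by the bound in (ii) and
by $\titer$ recovers the expected runtime of \citet{hanmcmc} for the
rejection-based chain as well.

\section{Extension to NDPPs of Unconstrained Size}\label{sec:free}

An NDPP is a mixture of its $k$-NDPPs, with weights proportional to
$e_k=\sum_{|S|=k}\det L_S$. Following \citet{hanmcmc}, we first draw
$k\in\{0,\dots,d\}$ with these weights. We return $\emptyset$ if $k=0$, return
$\{\Draw(W)\}$ if $k=1$, and otherwise run Algorithm~\ref{alg:chain} for at most
$\titer$ steps.

\begin{proposition}\label{prop:free}
After $\bigo(nd^2)$ preprocessing, this procedure runs in worst-case time
$\bigo(\titer(d^2\log n+d^3))$. If the output of each chain is within total
variation distance $\varepsilon$ of its $k$-NDPP, then the output of the
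procedure is within $\varepsilon$ of the NDPP.
\end{proposition}

This strengthens their Proposition~6. The proof is in Appendix~\ref{app:free}.

\section{Conclusion}

The up operator of a low-rank $k$-NDPP can be performed exactly by two queries
to a tree of Gram matrices. This proves the runtime bound of \citet{hanmcmc}
with no proposal distribution or spectral decomposition, and it removes the
condition number. Like theirs, our bounds count exact arithmetic operations. We
have not studied floating-point stability or run experiments.

\begin{thebibliography}{99}

\bibitem[Alimohammadi et~al.(2021)]{alimohammadi}
Y.~Alimohammadi, N.~Anari, K.~Shiragur, and T.-D. Vuong.
Fractionally log-concave and sector-stable polynomials: Counting planar
matchings and more. In \emph{STOC}, 2021. arXiv:2102.02708.

\bibitem[Anari(2026)]{anari}
N.~Anari. G{\aa}rding's theorem for posynomials. arXiv:2607.09168, 2026.

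\bibitem[Anari et~al.(2021)]{entropic}
N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong.
Entropic independence I: Modified log-Sobolev inequalities for fractionally
log-concave distributions and high-temperature Ising models.
arXiv:2106.04105, 2021.

\bibitem[Anari et~al.(2022)]{sparsification}
N.~Anari, M.~Derezi\'nski, T.-D. Vuong, and E.~Yang.
Domain sparsification of discrete distributions using entropic independence.
In \emph{ITCS}, 2022. arXiv:2109.06442.

\bibitem[Bharadwaj et~al.(2023)]{bharadwaj}
V.~Bharadwaj, O.~A. Malik, R.~Murray, L.~Grigori, A.~Bulu\c{c}, and J.~Demmel.
Fast exact leverage score sampling from Khatri--Rao products with applications
to tensor decomposition. In \emph{NeurIPS}, 2023. arXiv:2301.12584.

\bibitem[Deshpande and Rademacher(2010)]{deshpande}
A.~Deshpande and L.~Rademacher.
Efficient volume sampling for row/column subset selection. In \emph{FOCS}, 2010.

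\bibitem[Gao et~al.(2022)]{gao}
Y.~Gao, Z.~Song, B.~Sun, O.~Weinstein, and R.~Zhang.
Improved reconstruction for Fourier-sparse signals. arXiv:2205.00658, 2022.

\bibitem[Gartrell et~al.(2019)]{gartrell}
M.~Gartrell, V.-E. Brunel, E.~Dohmatob, and S.~Krichene.
Learning nonsymmetric determinantal point processes. In \emph{NeurIPS}, 2019.

\bibitem[Gillenwater et~al.(2019)]{gillenwater}
J.~Gillenwater, A.~Kulesza, Z.~Mariet, and S.~Vassilvitskii.
A tree-based method for fast repeated sampling of determinantal point processes.
In \emph{ICML}, 2019.

\bibitem[Han et~al.(2022a)]{hanrej}
I.~Han, M.~Gartrell, J.~Gillenwater, E.~Dohmatob, and A.~Karbasi.
Scalable sampling for nonsymmetric determinantal point processes.
In \emph{ICLR}, 2022. arXiv:2201.08417.

\bibitem[Han et~al.(2022b)]{hanmcmc}
I.~Han, M.~Gartrell, E.~Dohmatob, and A.~Karbasi.
Scalable MCMC sampling for nonsymmetric determinantal point processes.
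In \emph{ICML}, 2022. arXiv:2207.00486.

\bibitem[Kulesza and Taskar(2012)]{kulesza}
A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5(2--3), 2012.

\bibitem[Malik(2022)]{malik}
O.~A. Malik. More efficient sampling for tensor decomposition with worst-case
guarantees. In \emph{ICML}, 2022.

\bibitem[Youla(1961)]{youla}
D.~C. Youla. A normal form for a matrix under the unitary congruence group.
\emph{Canadian Journal of Mathematics}, 13, 1961.

\end{thebibliography}

\appendix

\section{Proofs}

Sections~\ref{app:tree}--\ref{app:main}, with equations
\eqref{eq:schur}--\eqref{eq:two}, form the whole proof of the main result.

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\begin{proof}
The tree has $2n-1$ nodes, and each stored matrix is an outer product or the sum
of two stored matrices. Building it therefore costs $\bigo(nd^2)$. Since
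$\tr(QC_B)=\sum_{a\in B}x_a^\top Qx_a$, the two branching probabilities are
nonnegative and sum to one, and a node of weight zero is never entered. Along
the path to a leaf $a$ of positive weight, the probabilities telescope to
$x_a^\top Qx_a/\tr(QC)$. Each of the $\bigo(\log n)$ traces is a sum of $d^2$
products.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

\begin{proof}
Put $r(a)=\sum_bw(a,b)$ and $T=\sum_ar(a)>0$. By \eqref{eq:two} and
Lemma~\ref{lem:tree}, the first query returns $a$ with probability $r(a)/T$. In
particular $r(a)>0$, and the second query returns $b$ with probability
$w(a,b)/r(a)$. The ordered pair $(a,b)$ thus has probability $w(a,b)/T$. Hence
$a\ne b$, and $\{a,b\}$ has probability $2w(a,b)/T$. The two query matrices cost
$\bigo(d^3)$ to form, and the two descents cost $\bigo(d^2\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

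\begin{proof}
Build the tree once. At each step, compute $M=W^A$ from \eqref{eq:WA} in time
$\bigo(d^3)$ and run Algorithm~\ref{alg:pair}. Since
$X_AM=X_AW-L_AL_A^{-1}X_AW=0$, pairs that meet $A$ have weight zero. By
\eqref{eq:schur}, every other pair $Y$ has weight
$\det L_{A\cup Y}/\det L_A\ge0$. By Theorem~\ref{thm:pair}, this performs the up
operator exactly in time $\bigo(d^2\log n+d^3)$. Choosing the initial set and
deleting a random pair each take time $\bigo(k\log n+k^2)$, which is within the
same bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reject}}\label{app:reject}

\begin{proof}
From \eqref{eq:WA} we have $X_AM=0$ and $MX_A^\top=0$. Let
$P=I-X_A^\top L_A^{-1}X_AW$. Then $M=WP$, and $X_AM=0$ gives $P^\top M=M$. So
$M=P^\top WP$, and hence $H\succeq0$.

(i) Let $U$ and $V$ have columns $\sqrt{\sigma_i}\,y_i$ and
$\sqrt{\sigma_i}\,z_i$, respectively, and put
\[
F=\begin{bmatrix}H^{1/2}&U&V\end{bmatrix},\qquad
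G=\begin{bmatrix}H^{1/2}&V&-U\end{bmatrix}.
\]
Then $FG^\top=M$ and $FF^\top=GG^\top=\Mhat$. Let $f$ and $g$ be the vectors of
$|S|$-by-$|S|$ minors of $X_SF$ and $X_SG$. The Cauchy--Binet formula and the
Cauchy--Schwarz inequality give
\[
\det(X_SMX_S^\top)=\langle f,g\rangle\le\|f\|\,\|g\|=\det(X_S\Mhat X_S^\top).
\]

(ii) By (i), the acceptance probability is at most one. A pair $Y$ is proposed
and accepted with probability proportional to $\det(X_YMX_Y^\top)$, so the
operator is exact. The number of proposals is geometric, with mean
\begin{equation}\label{eq:mean}
\sum_Y\det(X_Y\Mhat X_Y^\top)\Big/\sum_Y\det(X_YMX_Y^\top).
\end{equation}
For $a\in A$ we have $Mx_a=M^\top x_a=0$, so $Hx_a=Kx_a=0$ and $\Mhat x_a=0$.
Thus only pairs disjoint from $A$ contribute to either sum. Fix such a pair $Y$.
Put $N=X_YHX_Y^\top$ and $\rho=\smax(X)^2\kappa_A$, which we may assume finite.
By \eqref{eq:kappa}, $\smax(K)\le\kappa_A\smin(N)$, and so
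\[
X_Y|K|X_Y^\top\preceq\smax(X)^2\smax(K)\,I\preceq\rho N .
\]
Therefore $0\preceq X_Y\Mhat X_Y^\top\preceq(1+\rho)N$, and
\[
\det(X_Y\Mhat X_Y^\top)\le(1+\rho)^2\det N\le(1+\rho)^2\det(X_YMX_Y^\top).
\]
The last step holds because adding
$\left[\begin{smallmatrix}0&s\\-s&0\end{smallmatrix}\right]$ to a symmetric
$2$-by-$2$ matrix increases its determinant by $s^2$. Summing over $Y$ bounds
\eqref{eq:mean} by $(1+\rho)^2$.
\end{proof}

The inequality in (i) is the classical Cauchy--Schwarz inequality for
determinants. \citet{hanrej} also begin with Cauchy--Binet, and then classify
the nonzero terms. The pairwise comparison with the symmetric part in (ii)
follows \citet{hanmcmc}.

\paragraph{The equality case.}
Theorem~1 of \citet{hanmcmc} also asserts equality in (i) for $|S|\ge d$. No
runtime bound uses this. For $|S|>d$, both sides vanish. For $|S|=d$, they are
$\det(X_S)^2\det M$ and $\det(X_S)^2\det\Mhat$. These agree if $A\ne\emptyset$,
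since $M$ and $\Mhat$ both annihilate the nonzero vectors $x_a$, $a\in A$. They
also agree if $A=\emptyset$ and $W=\Diag(I,D-D^\top)$, the form used in that
paper, since then $\det\Mhat=|\det W|=\det W$. For general $W$ the assertion can
fail. With $A=\emptyset$, $X=I_2$ and
$W=\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$, the two sides
are $2$ and $4$.

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}

\begin{proof}
We have $\sum_ke_kz^k=\det(I_n+zL)=\det(I_d+zWC)$. So the $e_k$ can be read from
the characteristic polynomial of $WC$, which is computed once in time
$\bigo(d^3)$, for example by reduction to Hessenberg form. Drawing $k$ takes
time $\bigo(d)$. The cases $k\le1$ are sampled exactly, using
Lemma~\ref{lem:tree} and $\det L_{\{a\}}=x_a^\top Wx_a$. For $k\ge2$, the cost
is given by Theorem~\ref{thm:main}, or by Appendix~\ref{app:singular} if some
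$L_A$ is singular. Finally, the total variation distance between two mixtures
with the same weights is at most the largest distance between corresponding
components.
\end{proof}

\section{Singular Conditioning Sets}\label{app:singular}

The chain can reach a set $A$ with $L_A$ singular, for example when $L$ is
skew-symmetric and block diagonal. Then $W^A$ and $\kappa$ are undefined, so
this case lies outside the result of \citet{hanmcmc}. We show that the up
operator still takes time $\bigo(d^2\log n+d^3)$.

Since the up operator is defined at $A$, the matrix $L_A$ arises from an
invertible matrix by deleting two rows and two columns. Its nullity $m$ is
therefore at most $2$. Gaussian elimination gives $L_A=P\Diag(I,0_m)R$ with $P$
and $R$ invertible, in time $\bigo(d^3)$. Put $E=P\Diag(0,I_m)R$. Then $E$ has
rank at most $2$, and $L_A+tE$ is invertible for all $t\ne0$.

For $a,b\in[n]$, take the matrix of entries of $L$ whose rows and columns are
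listed as $(A,a,b)$, with repetitions allowed. Add $tE$ to its leading block,
and call the determinant $w_t(a,b)$. Then $w_0(a,b)$ is zero if the list has a
repetition, and equals $\det L_{A\cup\{a,b\}}$ otherwise. For $t\ne0$, Schur's
formula and \eqref{eq:key} give $w_t(a,b)=x_a^\top\Psi_t(x_bx_b^\top)x_a$, where
\[
\Psi_t=\det(L_A+tE)\,\Phi_{M_t},\qquad M_t=W-WX_A^\top(L_A+tE)^{-1}X_AW .
\]
As $E$ has rank at most $2$, $w_t$ is a polynomial of degree at most $2$ in $t$.
Hence $w_0=3w_1-3w_2+w_3$, that is,
\[
w_0(a,b)=x_a^\top\Psi(x_bx_b^\top)x_a,\qquad \Psi=3\Psi_1-3\Psi_2+\Psi_3 .
\]
The map $\Psi$ is linear and can be evaluated in time $\bigo(d^3)$. The weight
$w_0$ is symmetric, nonnegative and not identically zero. So \eqref{eq:two} and
the proof of Theorem~\ref{thm:pair} apply with $w_0$ and $\Psi$ in place of $w$
and $\Phi_M$.

\end{document}
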